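# Solution Sets of Arbitrarily Large Dimension without 3-Cells for Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang proved that four solution sets of the generalized vector equilibrium problem are arcwise connected under strict natural quasi cone-concavity and some standard assumptions. We determine how far arcs can be replaced by cells of higher dimension. Under their hypotheses, a weakly efficient solution set of dimension at least two contains a 2-cell. On the other hand, for every $n\ge3$ we construct a strictly concave–convex problem with $n+1$ criteria on a compact convex subset of $\ell^2$, satisfying all their hypotheses, whose solution sets have dimension $n$ and contain no 3-cell. The example comes from an upper semicontinuous decomposition of $\mathbb R^n$ into points and straight line segments whose quotient contains no 3-cell.

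**Keywords:** generalized vector equilibrium problem; solution set; arcwise connectedness; natural quasi cone-concavity; convex decomposition

**MSC:** 49J40; 90C29; 54B15

## 1. Introduction

Let $K$ be a subset of a Banach space $X$, let $Y$ be a normed space, and let $F:K\times K\to2^Y$. The generalized vector equilibrium problem (GVEP) asks for $\bar x\in K$ with
$$F(\bar x,y)\cap(-\Omega)=\emptyset\quad\text{for all }y\in K,$$
where $\Omega\cup\{0\}$ is a convex cone. Different choices of $\Omega$ lead to different notions of efficient solution.

The topology of the solution sets describes how a solution can be varied. Gong [2] and Han and Huang [3] obtained connectedness by scalarization. Li and Wang [1] obtained arcwise connectedness of the weakly efficient, globally efficient, Henig efficient and superefficient solution sets. More is known for optimization problems. Chen and Han [4] proved contractibility results, and Hamada et al. [5] showed that the Pareto set of a smooth strongly convex problem is a topological simplex under a rank condition.

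An arc is a one-parameter family of distinct solutions. It is natural to ask whether a solution set of large dimension also contains families with more parameters, that is, $k$-cells (homeomorphic copies of $[0,1]^k$). We show that, under the hypotheses of [1], the conclusion can be improved by exactly one dimension. A weakly efficient solution set of dimension at least two contains a 2-cell (Theorem 3). For every $n\ge3$, there is a problem with $n+1$ criteria on a compact convex subset of $\ell^2$ whose solution sets are $n$-dimensional and contain no 3-cell (Theorem 2).

The link with geometric topology is that the weights which select a given solution form a convex set. We therefore construct a decomposition of $\mathbb R^n$ into points and straight segments whose quotient contains no 3-cell (Theorem 1).

Bing [6] and Eaton [7] found decompositions into points and tame arcs whose quotients are not manifolds. Daverman and Walsh [8] and Halverson [9] found cell-like quotients without cells of prescribed dimensions. These constructions do not provide convex elements. For straight segments, non-manifold quotients of $\mathbb R^3$ are due to Armentrout [10] and to Eaton [11], who treated an example of McAuley. For $n\ge4$, Halverson and Repovš [12] proved that the quotient of every upper semicontinuous decomposition of $\mathbb R^n$ into convex sets becomes a manifold after multiplication by $\mathbb R$. We know of no earlier example with $n\ge4$ in which such a quotient is not already a manifold; compare the problem list [13].

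We borrow the use of Antoine chains from [14,15], and the idea of defeating a countable dense list of maps from [8]. The main new step is Lemma 9, which makes families of straight segments disjoint by a random colouring. Section 2 collects the preliminaries, and Section 3 contains the proofs.

## 2. Preliminaries

Let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior and dual cone $C^*$. Let $K$ be nonempty, compact and convex. The choices $\Omega=\operatorname{int}C$ and $\Omega=C\setminus\{0\}$ give the weakly efficient solution set $W(K,F)$ and the efficient solution set $E(K,F)$. The globally efficient, Henig efficient and superefficient solution sets $G(K,F)$, $H(K,F)$ and $S(K,F)$ are defined in [1]; we only need their description in Lemma 1. For $f\in C^*\setminus\{0\}$, put
$$Q(f)=\{x\in K: f(F(x,y))\subseteq\mathbb R_+\text{ for all }y\in K\}.$$

**Definition 1** ([1]). Let $M:K\to2^Y$ and write $x_t=tx_1+(1-t)x_2$. The mapping $M$ is

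(i) *natural quasi $C$-convex* if for all $x_1,x_2\in K$ and $t\in[0,1]$ there is $\gamma\in[0,1]$ with $\gamma M(x_1)+(1-\gamma)M(x_2)\subseteq M(x_t)+C$;

(ii) *strictly natural quasi $C$-concave* if for all $x_1\ne x_2$ and $t\in(0,1)$ there is $\gamma\in[0,1]$ with $M(x_t)\subseteq\gamma M(x_1)+(1-\gamma)M(x_2)+\operatorname{int}C$.

The hypotheses of [1] are the following, for all $x,y\in K$:

- (A1) $F(x,x)\subseteq C$;
- (A2) $F(\cdot,y)$ is strictly natural quasi $C$-concave;
- (A3) $F(x,\cdot)$ is natural quasi $C$-convex;
- (A4) $F$ is continuous with nonempty compact values;
- (A5) $F(x,K)+C$ is convex.

**Lemma 1** ([1, Lemmas 4 and 5], [3]). *Under* (A1)–(A5), *each $Q(f)$ is nonempty and $W(K,F)=\bigcup_{f\in C^*\setminus\{0\}}Q(f)$. If $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, then each of $G(K,F)$, $H(K,F)$ and $S(K,F)$ equals $\bigcup_{f\in\operatorname{int}\mathbb R^m_+}Q(f)$.*

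Dimension means covering dimension, and a plane is a two-dimensional affine subspace. A nonempty compact set is *thick* if each of its nonempty relatively open subsets has dimension at least two. We write $D$ for the closed unit disc.

**Lemma 2** (classical; see [16,17]).

(i) *(Antoine) Let $0<r<1$. For $j\in\mathbb Z$, let $c_j$ be the circle with centre $(0,0,jr)$ and radius $3r/4$, lying in the $xz$-plane for even $j$ and in the $yz$-plane for odd $j$. Then the inclusion of $\partial D\times\mathbb R$ in $(D\times\mathbb R)\setminus\bigcup_jc_j$ is injective on fundamental groups.*

(ii) *A map into $\mathbb R^d$ from a compact metric space of dimension less than $d$ can be approximated by maps omitting $0$. Every compact subset of $\mathbb R^n$ of dimension at least two contains a thick set. A two-dimensional subset of $\mathbb R^2$ has interior points.*

(iii) *A compact metric space of dimension at least $d$ has an $\varepsilon>0$ such that every continuous metric image of it, under a map with point inverses of diameter less than $\varepsilon$, has dimension at least $d$.*

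(iv) *(Moore) The quotient of an upper semicontinuous decomposition of $\mathbb R^2$ into nonseparating continua is homeomorphic to $\mathbb R^2$.*

The chain in (i) is the lift of Antoine's four-link chain in a solid torus. The next lemma is a form of Cellina's approximate selection theorem [18].

**Lemma 3.** *Let $\Delta\subseteq\mathbb R^n$ be compact and convex, and let $q$ map $\Delta$ continuously onto a metric space $Z$, with convex point inverses. For each $\kappa>0$, the preimage of every sufficiently small subset of $Z$ lies in the $\kappa$-neighbourhood of one point inverse. There are continuous maps $s:Z\to\Delta$ with $qs$ arbitrarily close to the identity. In particular, $\dim Z\le n$.*

**Proof.** The first claim follows by compactness. Take a partition of unity $(\rho_i)$ subordinate to a fine finite cover $(U_i)$, choose $f_i\in q^{-1}(U_i)$, and put $s=\sum\rho_if_i$. The set $q^{-1}(z)$ and the $f_i$ with $\rho_i(z)>0$ lie in a small convex neighbourhood of one point inverse. So $qs(z)$ is close to $z$. Hence $s$ has small point inverses, and Lemma 2(iii) gives $\dim Z\le n$. ∎

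Fix $n\ge3$. For a Lipschitz map $u:\mathbb R^n\to\mathbb R^d$, we call $N(u)=\{x:|u(x)|\le1\}$ its *support*.

**Definition 2.** A *ring* is a Lipschitz map $u:\mathbb R^n\to\mathbb R^2$ with compact support. A *test map* is a continuous map $\varphi:P\to\mathbb R^n$, where $P$ is a compact simply connected polyhedron. It *links* $u$ if there is a loop $\gamma$ in $P$ such that $|u\varphi\gamma|>1$ and $u\varphi\gamma$ has nonzero winding number about $0$.

A test map that links $u$ must meet $N(u)$. Rings with empty support are always discarded.

**Remark 1.** For a round circle $c\subset\mathbb R^3$ and small $\tau>0$, let $m:\mathbb R^3\to\mathbb R^2$ be $\tau^{-1}$ times the pair (distance from the axis of $c$ minus its radius, signed height above its plane). We call $V=\{|m|\le2\}$ a *tube* about $c$; the map $m$ is its disc coordinate.

Suppose that a test map $\theta:P\to\mathbb R^3$ does not link $m$. Then $m\theta$ has a continuous argument on $\{|m\theta|\ge2\}$, which extends to a function $\omega:P\to\mathbb R$. On $\theta^{-1}(V)$, replace the disc coordinate by $2e^{i\omega}$. This pushes $\theta$ off $c$ by a homotopy that takes place inside $V$. It can be done simultaneously for disjoint tubes.

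**Definition 3.** Let $u:\mathbb R^n\to\mathbb R^d$ be Lipschitz with compact support. A compact set $T\subseteq N(u)$ *spans* $u$ if it contains a zero of every Lipschitz map $v$ with $\sup|v-u|\le1/2$.

**Lemma 4.** *The sets spanning $u$ form a compact family in the Hausdorff metric, and each has dimension at least $d$. If $T$ spans a ring $u=(u^1,u^2)$ and $|y|\le1/4$, then $T\cap\{u^1=y\}$ contains a continuum meeting both $\{u^2\le-1/8\}$ and $\{u^2\ge1/8\}$.*

**Proof.** The family is closed, and the dimension bound follows from Lemma 2(ii). If there is no such continuum, then $T\cap\{u^1=y\}$ splits into two disjoint compact sets, on which $u^2>-1/8$ and $u^2<1/8$ respectively. Take a Lipschitz function $\chi$ with $|\chi|\le1$, equal to $1$ on the first set and $-1$ on the second. Then $(u^1-y,\,u^2+\chi/4)$ has no zero on $T$, a contradiction. ∎

**Definition 4.** A *frame* $\sigma$ consists of two finite lists of rings, called *left* and *right*, such that:

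- the left supports are disjoint from the right supports;
- each list has at least two members, and no plane meets the supports of all of the first two left and first two right rings.

Let $L(\sigma)$ be the compact set of pairs $(a,b)$ with $a$ in a left support and $b$ in a right support. We identify $(a,b)$ with the segment $[a,b]$. A pair $(\varphi,\varphi')$ of test maps *carries* $\sigma$ if $\varphi$ links every left ring and $\varphi'$ links every right ring. A *model* of $\sigma$ is a choice of one spanning set for each ring. We denote it by $(A,B)$, where $A$ and $B$ are the unions of the left and the right spanning sets.

A *system* $\mathcal S$ is a finite set of frames. We write $L(\mathcal S)$ for the union of the $L(\sigma)$, $|\mathcal S|\subseteq\mathbb R^n$ for the union of these segments, and $M(\mathcal S)$ for the union of all supports. A system $\mathcal S'$ *refines* $\mathcal S$ if $L(\mathcal S')\subseteq L(\mathcal S)$ and every pair carrying a frame of $\mathcal S$ carries a frame of $\mathcal S'$.

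If $(\varphi,\varphi')$ carries a frame of $\mathcal S$, then every refinement of $\mathcal S$ contains a segment joining the images of $\varphi$ and $\varphi'$. Our plan is to refine systems until their segments are disjoint, and then to collapse these segments.

## 3. Cells in the Solution Sets

**Lemma 5.** *For every ring $u$ and $\eta>0$, there are finitely many rings, with pairwise disjoint supports of diameter less than $\eta$ contained in $N(u)$, such that every test map linking $u$ links one of them.*

**Proof.** It suffices to make the supports thin in one coordinate $x_i$, and then to repeat for the other coordinates. Put
$$\Theta=\bigl(u/\max(1,|u|),\,x_i\bigr):\mathbb R^n\to D\times\mathbb R.$$
Take the chain of Lemma 2(i) with $r$ small. Give it disjoint tubes of diameter less than $2r$ in the interior of the cylinder, with disc coordinates $m_j$. The rings $m_j\Theta$ have disjoint supports in $N(u)$, of width less than $2r$ in $x_i$. Only finitely many of these supports are nonempty.

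Suppose that $\varphi$ links $u$ along $\gamma$ but links no $m_j\Theta$. By Remark 1, we can push $\Theta\varphi$ off the chain. The loop $\Theta\varphi\gamma$ is unchanged and is essential in $\partial D\times\mathbb R$. Since $P$ is simply connected, this contradicts Lemma 2(i). ∎

Replacing a ring by each of these smaller rings in turn, in every frame where it occurs, refines a system. We call this *subdividing* the ring.

**Lemma 6.** *For every ring $u$ and $\eta>0$, there is a finite set $\mathcal R$ of rings, with supports of diameter less than $\eta$ in $N(u)$, that has the following property. For each $\varphi$ linking $u$, some set spanning $u$ lies within $\eta$ of the supports of the rings in $\mathcal R$ linked by $\varphi$.*

**Proof.** Write $N(u)$ as a finite union of compact pieces of diameter less than $\eta$. For each union $U$ of pieces that does not span $u$, choose a Lipschitz map $v_U$ with $|v_U-u|\le1/2$ and no zero on $U$. For large $\lambda$, the ring $\lambda v_U$ has support in $N(u)\setminus U$, and it is linked by every $\varphi$ that links $u$. Subdivide all these rings to obtain $\mathcal R$.

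Given $\varphi$, let $U$ be the union of the pieces that meet the support of a linked ring in $\mathcal R$. If $U$ did not span $u$, then $\varphi$ would link a ring in $\mathcal R$ supported in $N(u)\setminus U$, which is absurd. ∎

**Lemma 7.** *Let $\mathcal P\subseteq(\mathbb R^n)^k\times(\mathbb R^n)^l$ be an open set of tuples $(a_1,\dots,a_k;b_1,\dots,b_l)$ in which $a_1,a_2,b_1,b_2$ are affinely independent. Suppose that $\mathcal P$ meets $A^k\times B^l$ for every model $(A,B)$ of every frame of $\mathcal S$. Then $\mathcal S$ has a refinement in which each frame has $k$ left and $l$ right rings, and the product of the convex hulls of their supports lies in $\mathcal P$.*

**Proof.** The models form a compact family. Hence there is $\eta>0$ such that each model contains a tuple that stays in $\mathcal P$ when its entries are moved by at most $2\eta$. Apply Lemma 6 to all rings of $\mathcal S$. For each old frame, form all frames with the stated property whose left and right rings come from its left and right rings, respectively.

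A pair carrying the old frame determines a model by Lemma 6. Each entry of the corresponding tuple is within $\eta$ of the support of a linked ring. These rings form one of the new frames. ∎

A tuple $(a_1,\dots,a_k;b_1,\dots,b_l)$ is *in general position* if any four or fewer entries are affinely independent, except possibly four entries from the same side. This is an open condition.

**Lemma 8.** *Every model $(A,B)$ contains thick sets $A_0\subseteq A$ and $B_0\subseteq B$ such that a plane meeting both of them meets each in dimension at most one. Tuples in general position are dense in $A_0^k\times B_0^l$.*

**Proof.** In each of the first two left and first two right spanning sets, choose a thick subset that either lies in a plane or meets every plane in dimension at most one. A thick planar set determines its plane, and the four sets are not coplanar. So some left set $A_0$ and some right set $B_0$ do not lie in a common plane.

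If $A_0$ is planar, replace $B_0$ by the closure of a relatively open subset, chosen so that this closure misses the plane of $A_0$. Do the same with the roles exchanged. This proves the first claim.

For the second claim, choose the entries one at a time. Each must avoid finitely many points, lines, and planes that meet the opposite set. These are nowhere dense in its own set. ∎

By Lemmas 7 and 8, every system has refinements in which all sets $L(\sigma)$ have arbitrarily small diameter. We can now prove the key lemma.

**Lemma 9.** *Any two systems $\mathcal S$ and $\mathcal S'$ have refinements for which $|\mathcal S|\cap|\mathcal S'|=\emptyset$.*

**Proof.** We keep the names $\mathcal S$ and $\mathcal S'$ after each refinement. Disjointness, once achieved, persists under refinement.

*Step 1: making $M(\mathcal S)$ and $M(\mathcal S')$ disjoint.* By Lemma 4, all spanning sets of rings of $\mathcal S'$ contain continua of diameter greater than some $\eta>0$. Subdivide one ring of $\mathcal S$ with this $\eta$. Each of those spanning sets has a point outside the new supports, because the supports are small and disjoint. By Lemma 7 with $k=l=2$, we can refine $\mathcal S'$ so that $M(\mathcal S')$ misses the new supports. Repeat this for each original ring of $\mathcal S$.

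*Step 2: making $|\mathcal S'|$ miss $M(\mathcal S)$.* Let $m=10n$ and $d=2mn$. Refine $\mathcal S'$ so that each frame has $m$ rings on each side, and every tuple of points from its supports is in general position. Two of the $m^2$ segments of such a tuple can meet only at an endpoint, and the endpoints are not in $M(\mathcal S)$. By compactness, we can subdivide the rings of $\mathcal S$ so finely that no support meets two segments of one tuple. Let $u_1,\dots,u_N$ be the resulting rings.

We claim that for almost all $y_1,\dots,y_N\in\frac12D$, at most $d$ segments of any such tuple meet $T=\bigcup_iu_i^{-1}(y_i)$. Indeed, $d+1$ segments meeting $T$ would involve $d+1$ different rings. The corresponding values $y_i$ would be determined by the tuple ($d$ real parameters) and by one point on each segment ($d+1$ parameters). They would therefore lie in one of finitely many locally Lipschitz images of $\mathbb R^{2d+1}$ in $\mathbb R^{2d+2}$, and these have measure zero.

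Fix such values $y_i$. In any tuple, there are two left entries that each lie on at most $4n$ of the segments meeting $T$. There are then at least two right entries joined to both by segments missing $T$. By Lemma 7, we can refine $\mathcal S'$ so that $|\mathcal S'|\cap T=\emptyset$. Replacing each $u_i$ by $\lambda(u_i-y_i)$, with $\lambda$ large, refines $\mathcal S$ and gives $|\mathcal S'|\cap M(\mathcal S)=\emptyset$.

Now repeat this step with the two systems exchanged.

*Step 3: localization.* If segments $\ell\in L(\mathcal S)$ and $\ell'\in L(\mathcal S')$ now meet, then they are not collinear, and they cross at an interior point of both. It suffices to show that every pair $(\ell,\ell')$ has a neighbourhood $O\times O'$ such that the lemma holds for systems with segments in $O$ and $O'$. Indeed, we can then refine to small frames and treat the finitely many pairs of frames one after another, always working with their current refinements.

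This is trivial for disjoint segments. So let $\ell$ and $\ell'$ cross, and let $e$ and $e'$ be their direction vectors. Choose linear functionals with
$$\nu(e)=\nu'(e')=0,\qquad \nu(e')=\nu'(e)=1.$$
Call a hyperplane *admissible* for $O$ if it is a level set of a functional at distance less than $1/(2|e'|)$ from $\nu$. Define admissibility for $O'$ symmetrically. Take $O$ and $O'$ to be products of small balls. Then, for some $t_0>0$, the following statements and their symmetric versions hold.

- (a) Let $\Sigma'$ be admissible for $O'$ and contain a segment from $O'$. Then each $(a,b)\in O$ meets $\Sigma'$ in exactly one point, its *trace*. The trace is a Lipschitz function of $(a,b)$. It lies in the *middle part* $\{(1-t)a+tb:t_0\le t\le1-t_0\}$.
- (b) For $(a,b)\in O$, put $h_b(a)=\nu(b-a)/\nu'(b-a)$. Each level set of $h_b$ lies in an admissible hyperplane through $b$.

From now on, $L(\mathcal S)\subseteq O$ and $L(\mathcal S')\subseteq O'$. Steps 4 and 5 are carried out for both systems.

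*Step 4: finitely many hyperplanes.* We first show that every model contains noncollinear points $a,a^*\in A_0$ and $b\in B_0$ that lie in an admissible hyperplane. Suppose not. Fix distinct points $b,b^*\in B_0$, and shrink $A_0$ so that it misses the line $bb^*$.

By (b), two points of $A_0$ with the same value of $h_b$ are collinear with $b$, and likewise for $b^*$. Thus $(h_b,h_{b^*})$ embeds $A_0$ in $\mathbb R^2$, and its image contains a rectangle. Points whose images share a coordinate span the same plane with $b$ and $b^*$. Hence the whole preimage of the rectangle lies in one plane through $b$ and $b^*$. This contradicts Lemma 8.

The property just obtained is open. Replace each of $a,a^*,b$ by seven nearby points in general position, and apply Lemma 7. Each frame now has three groups of seven rings, two groups on the left and one on the right. Any points $x_1,\dots,x_{21}$ in the convex hulls of the supports are in general position. Moreover, any three of them, one from each group, lie in an admissible hyperplane.

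Let $w>0$ be the minimum of $1/(4\operatorname{Lip}u)$ over all rings. For one frame, choose $p_i,p_i'$ in the $i$th support with $|p_i-p_i'|\ge w$. Let $x_i$ be their midpoint and $\Lambda_i$ the line through them. Consider the $7^3=343$ triples of midpoints with one member from each group.

At most $14$ triples through $x_i$ span a plane containing $\Lambda_i$. To see this, fix a second group. At most one of its points lies on $\Lambda_i$. Each of its other points spans with $\Lambda_i$ a plane containing at most one point of the third group.

Since $21\cdot14<343$, some triple spans a plane containing none of its three lines. An admissible hyperplane through this plane can then be chosen to separate $p_i$ strictly from $p_i'$ for all three indices. It continues to do so when the points are moved slightly. By compactness, a finite family $\mathcal H$ of admissible hyperplanes, each containing a segment from $O$, serves for all frames and all choices of the $p_i,p_i'$. Let $\mathcal H'$ be the corresponding family for $\mathcal S'$.

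*Step 5: grids.* Let $k$ be a large integer and $\delta=k^{-6n-8}$. Below, $c$ and $c'$ denote positive constants independent of $k$ and of the model. A *grid* consists of $k$ left points and $k^2$ right points such that all $k^3$ pairs lie in $O$ and their middle parts are at mutual distance at least $\delta$.

We claim that every model $(A,B)$ contains a grid with these properties:

- the grid lies in one hyperplane $\Sigma\in\mathcal H$;
- no two left points are collinear with a right point;
- every right point is a limit of points of $B\setminus\Sigma$.

Put $N=k^{6n+2}$. For each $y=j/(4N)$, $1\le j\le N$, choose in each spanning set a continuum as in Lemma 4. Each continuum contains two points at distance at least $w$. By Step 4, for at least $cN$ values of $y$, the same $\Sigma\in\mathcal H$ cuts the continua of the same three rings, one from each group.

Choose points $a_y,a_y^*,b_y\in\Sigma$ on these three continua. Since the third continuum is not contained in $\Sigma$, we can take $b_y$ to be a limit of its points outside $\Sigma$. Points of the same kind with parameters $y,y'$ are at distance at least $c|y-y'|$.

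By the pigeonhole principle, some $k$ of the $a_y$ form a cluster of diameter at most $k^{-6}$, and so do some $k$ of the $a^*_y$. Fix members $a_0$ and $a_0^*$ of these clusters. Select also $k^5$ of the $b_y$ at mutual distance at least $ck^{-5}$.

The triples $(a_0,a_0^*,b)$ are uniformly noncollinear. So $|b-b'|$ is at most a constant times the sum of the angle between the lines $a_0b,a_0b'$ and the angle between the lines $a_0^*b,a_0^*b'$. For each of the two centres, take a maximal subset of the selected points whose lines to that centre make mutual angles at least $c'k^{-5}$. If $c'$ is small, each selected point is determined by its nearest lines from the two subsets. Thus one subset, say the one for $a_0$, has at least $k^{5/2}\ge2k^2$ members.

Given a line through two points of the cluster of $a_0$, at most one of these members $b$ is such that $a_0b$ makes an angle less than $c'k^{-5}/2$ with it. Discard all such members, and keep $k^2$ of the rest as right points. Use the cluster as the left points.

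Since $k^{-6}$ is negligible compared with $k^{-5}$, middle parts with different right points are at distance at least $ck^{-5}$. For distinct left points $a,a'$ and a right point $b$, the distance from $a'$ to the line $ab$ is at least $cN^{-1}k^{-5}=ck^{-6n-7}$. This proves the claim for large $k$.

*Step 6: colouring.* Put $\rho=\delta/10$. Colour the points of the lattice $(\rho/n)\mathbb Z^n$ red or blue, independently and with equal probabilities. Let $R$ be the set of $x\in\mathbb R^n$ such that all lattice points at distance less than $\rho$ from $x$ are red. Define $R'$ in the same way for blue. These sets are closed and disjoint.

Call a segment of a grid *successful* if all lattice points within $2\rho$ of its traces on the hyperplanes of $\mathcal H'$ are red. This has probability at least some $p\in(0,1)$ independent of $k$. By (a) and the definition of a grid, these events are independent for the $k^3$ segments. So the probability that no right point has two successful segments is at most
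$$\bigl((k+1)(1-p)^{k-1}\bigr)^{k^2}\le e^{-ck^3}.$$

A grid has $n(k+k^2)$ real coordinates, and traces are Lipschitz. Hence there is a set of $e^{O(k^2\log k)}$ grids that approximates every grid so closely that corresponding traces differ by less than $\rho$. For large $k$, a union bound gives a colouring with the following property: every grid has two segments with a common right point whose traces on $\mathcal H'$ all lie in $R$. The same colouring can be taken to have the symmetric property for grids in $O'$, with $\mathcal H$ and $R'$.

Let $\mathcal L$ consist of the segments in $L(\mathcal S)$ that lie in a member of $\mathcal H$ and whose traces on $\mathcal H'$ all lie in $R$. Define $\mathcal L'$ symmetrically. A common point of a segment of $\mathcal L$ and a segment of $\mathcal L'$ would be a trace of both, and so would lie in $R\cap R'$. Thus the compact families $\mathcal L$ and $\mathcal L'$ have disjoint unions. So do suitable open neighbourhoods $\mathcal U$ and $\mathcal U'$ of them.

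By Step 5, every model of a frame of $\mathcal S$ contains noncollinear points $a,a',b\in\Sigma$ with $(a,b),(a',b)\in\mathcal L$. It also contains a point $b'\in B\setminus\Sigma$ arbitrarily close to $b$. The four points are affinely independent, and all four left–right pairs lie in $\mathcal U$. Lemma 7 now gives a refinement with $L(\mathcal S)\subseteq\mathcal U$. In the same way we obtain $L(\mathcal S')\subseteq\mathcal U'$. ∎

The next lemma supplies the frames that detect 3-cells. Let $I=[-2,2]^3$.

**Lemma 10.** *Let $u:\mathbb R^n\to\mathbb R^3$ be Lipschitz with compact support, and let $\varepsilon>0$. There are $\kappa>0$ and a system $\mathcal S$, with segments shorter than $\varepsilon$, that have the following property. Let $I$ be subdivided into equal cubes, with 2-skeleton $P$, and let $\varphi:I\to\mathbb R^n$ be continuous. Suppose that $|u\varphi(x)-x|<1/2$ on $I$, and that each small cube is mapped into the $\kappa$-neighbourhood of a segment of length at most one. Then $(\varphi|_P,\varphi|_P)$ carries a frame of $\mathcal S$.*

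**Proof.** A set spanning $u$ has dimension at least three. So it contains an affinely independent quadruple of diameter less than $\varepsilon$. By compactness, there is $\eta>0$ such that the quadruple can always be chosen to keep both properties when its points move by at most $2\eta$.

Divide $N(u)$ into pieces as in Lemma 6. Let $U$ be a union of pieces that does not span $u$, and choose $v=v_U$ as before. We construct finitely many rings supported in $N(u)\setminus U$, one of which is linked by $\varphi|_P$ if $\kappa$ is small.

Take a ball about $0$, of radius less than $1/2$, that misses $v(U)$. Choose $N$ points in its interior at mutual distance at least $d$, with $(N-1)d>2\operatorname{Lip}v$. This is possible because $N$ can be of order $d^{-3}$. Inside the ball, choose a finite chain of small round circles $c_j$ with disjoint tubes $V_j$. We require that consecutive circles form Hopf links, and that each of the $N$ points has a tube within its $d/8$-neighbourhood.

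A curve of length at most $\operatorname{Lip}v$ cannot come within $d/8$ of every tube. So, for small $\kappa$, the map $\theta=v\varphi$ sends each small cube into the complement of some tube.

The rings $m_jv$ are supported in $N(u)\setminus U$. Suppose that $\varphi|_P$ links none of them. By Remark 1, push $\theta|_P$ off all the circles, obtaining $\theta'$. Let $J$ be a small cube. The sphere $\theta'|_{\partial J}$ has degree zero about a circle whose tube misses $\theta(J)$.

The complement of a Hopf link in $S^3$ is homotopy equivalent to a torus, so every sphere in it is null-homotopic. Hence $\theta'|_{\partial J}$ has equal degrees about consecutive circles. All its degrees therefore vanish. Summing over $J$, we find that $\theta'|_{\partial I}=\theta|_{\partial I}$ has degree zero about $c_1$. But $|\theta(x)-x|<1$, so this degree is one, a contradiction.

Choose one $\kappa$ for the finitely many $U$, and subdivide all the rings obtained to diameter less than $\eta$. Exactly as in Lemma 6, some set spanning $u$ lies within $\eta$ of the supports of the rings linked by $\varphi|_P$. It remains to let $\mathcal S$ consist of all frames formed from four of these rings whose supports have a union of diameter less than $\varepsilon$. ∎

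**Theorem 1.** *For every $n\ge3$ and $\varepsilon>0$, there is an upper semicontinuous decomposition $\mathcal D$ of $\mathbb R^n$ into points and straight line segments shorter than $\varepsilon$ such that $\mathbb R^n/\mathcal D$ contains no 3-cell.*

**Proof.** Assume $\varepsilon\le1$. Choose Lipschitz maps $u_j:\mathbb R^n\to\mathbb R^3$ with compact supports that are dense among continuous maps, for uniform convergence on compact sets. Let $\mathcal S_j$ and $\kappa_j$ be given by Lemma 10 for $u_j$ and $\varepsilon/j$.

We refine these systems in stages. At stage $k$, refine the current versions of the first $k$ systems so that every $L(\sigma)$ has diameter less than $1/k$. Regard each frame as a separate system, and apply Lemma 9 to each pair of them in turn. Let $\mathcal L_j$ be the intersection of the sets $L(\cdot)$ over all successive versions of $\mathcal S_j$.

Two segments in $\bigcup_j\mathcal L_j$ that meet must come from the same frame at every sufficiently late stage, so they are equal. Each $\mathcal L_j$ is compact. It is also totally disconnected, since it is covered by finitely many disjoint compact sets of arbitrarily small diameter. Finally, by compactness:

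(∗) If $(\varphi,\varphi')$ carries a frame of $\mathcal S_j$, then a segment of $\mathcal L_j$ joins the images of $\varphi$ and $\varphi'$.

Let $\mathcal D$ consist of these segments and all remaining points. The families $\mathcal L_j$ are compact and their lengths tend to zero, so $\mathcal D$ is upper semicontinuous. Its quotient is metrizable, and the quotient map $q$ is proper. The image $T_j$ of the segments of $\mathcal L_j$ is homeomorphic to $\mathcal L_j$.

Suppose that $\psi:[-3,3]^3\to\mathbb R^n/\mathcal D$ is an embedding. Choose $j$ such that $|u_j-\psi^{-1}q|<1/4$ on the compact set $q^{-1}(\operatorname{im}\psi)$. Choose a simplex $\Delta$ containing this set, and an integer $N$ greater than the number of frames of $\mathcal S_j$.

Subdivide $I$ into cubes of small side $\beta$, with 2-skeleton $P$. Choose generic vectors $z_1,\dots,z_N$ of norm less than $\beta$. The pairwise intersections of the sets $P+z_i$ form a finite graph $\Gamma$. There is a homeomorphism $h$ of $[-3,3]^3$, moving points by less than $\beta$, such that $h(\Gamma)$ misses the totally disconnected compact set $\psi^{-1}(T_j)$. To obtain it, subdivide $\Gamma$ finely and move the vertices off that set. Then reroute each edge inside a small flat disc, which the set cannot separate.

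The compact sets $\psi h(P+z_i)\cap T_j$ are now pairwise disjoint. Take $s:q(\Delta)\to\Delta$ as in Lemma 3, and put
$$\varphi_i(x)=s\psi h(x+z_i),\qquad x\in I.$$
Choose $\beta$ small, and then $qs$ sufficiently close to the identity. By compactness, $|u_j\varphi_i(x)-x|<1/2$. By Lemma 3, each small cube is mapped into the $\kappa_j$-neighbourhood of one element of $\mathcal D$. Also, the sets $q\varphi_i(P)\cap T_j$ remain pairwise disjoint.

By Lemma 10, each pair $(\varphi_i|_P,\varphi_i|_P)$ carries a frame of $\mathcal S_j$. Two indices $i\ne i'$ give the same frame, so $(\varphi_i|_P,\varphi_{i'}|_P)$ carries it as well. By (∗), the sets $q\varphi_i(P)$ and $q\varphi_{i'}(P)$ share a point of $T_j$, a contradiction. ∎

**Theorem 2.** *Let $n\ge3$, $Y=\mathbb R^{n+1}$ and $C=\mathbb R^{n+1}_+$. There are a compact convex set $K\subset\ell^2$ and a continuous single-valued mapping $F:K\times K\to Y$ such that:*

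(i) *$F(x,y)=-F(y,x)$, and each component of $F$ is strictly concave in $x$ and strictly convex in $y$; in particular,* (A1)–(A5) *hold;*

(ii) *each of $W(K,F)$, $E(K,F)$, $G(K,F)$, $H(K,F)$ and $S(K,F)$ has dimension $n$ and contains no 3-cell.*

**Proof.** Regard $\Delta=\{f\in\mathbb R^{n+1}_+:\sum f_i=1\}$ as a simplex in $\mathbb R^n$, and fix a smaller $n$-simplex $\Delta'$ in its interior. Apply Theorem 1 with $\varepsilon$ so small that $\dim q(\Delta')\ge n$, using Lemma 2(iii). Restrict $q$ to $\Delta$, and give $Z=q(\Delta)$ a metric $d$. Then $Z$ contains no 3-cell, and $\dim Z\le n$ by Lemma 3.

For $z\ne z'$, the sets $q^{-1}(z)$ and $q^{-1}(z')$ are disjoint, compact and convex. So some vector $c_0\in\mathbb R^{n+1}$, viewed as a function on $\Delta$, is positive on the first and negative on the second. This condition is convex in $c_0$ and persists for nearby pairs $(z,z')$. A partition of unity gives a continuous choice $c_0(z,z')$ off the diagonal.

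Rescale $c_0(z,z')-c_0(z',z)$ to have norm $d(z,z')$, and extend it by zero on the diagonal. We obtain a continuous skew-symmetric map $c:Z\times Z\to\mathbb R^{n+1}$ with
$$\langle f,c(q(f),z')\rangle>0\qquad\text{whenever }z'\ne q(f).$$

Let $K$ be the set of probability measures on $Z$. Embed it affinely in $\ell^2$ by $\mu\mapsto(2^{-i}\mu(g_i))_i$, where $(g_i)$ is dense in the unit ball of $C(Z)$. Choose a dense sequence $(\alpha_i,\beta_i)_{i\ge1}$ among the pairs of continuous functions $Z\to[0,1]$ with disjoint closed supports. Put
$$V_i(\mu)=\frac{\mu(\alpha_i)\,\mu(\beta_i)}{\mu(\alpha_i)+\mu(\beta_i)},$$
with $0/0=0$. The function $V_i$ is continuous and concave, vanishes at Dirac measures, and is at most $\min(\mu(\alpha_i),\mu(\beta_i))$.

Every point of $Z$ is at a distance, bounded below in terms of $i$, from one of the two supports. By compactness, there is therefore $\varepsilon_i\in(0,1]$ such that
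$$\varepsilon_iV_i(\mu)\le\int\langle f,c(q(f),z')\rangle\,d\mu(z')\qquad(f\in\Delta,\ \mu\in K).\tag{1}$$

The function $V=\sum_{i\ge1}2^{-i-1}\varepsilon_iV_i$ is strictly concave. Indeed, suppose that it is affine on $[\mu,\mu']$. Then so is every $V_i$. The function $st/(s+t)$ is affine only along rays from the origin, so
$$\mu(\alpha_i)\mu'(\beta_i)=\mu'(\alpha_i)\mu(\beta_i)\qquad\text{for all }i.$$
Hence $\mu\otimes\mu'$ and $\mu'\otimes\mu$ agree off the diagonal. They agree on the diagonal by symmetry, and taking marginals gives $\mu=\mu'$.

Define
$$F(\mu,\mu')=\iint c(z,z')\,d\mu(z)\,d\mu'(z')+\bigl(V(\mu)-V(\mu')\bigr)(1,\dots,1).$$
Then (i) holds, with $\gamma=t$ in Definition 1. Write $\delta_z$ for the Dirac measure at $z$. By (1),
$$\langle f,F(\delta_{q(f)},\mu)\rangle>0\qquad\text{for all }\mu\ne\delta_{q(f)}.$$
So $\delta_{q(f)}$ is efficient, and skew-symmetry gives $Q(f)=\{\delta_{q(f)}\}$. By Lemma 1, $W(K,F)=E(K,F)$ is homeomorphic to $Z$. The other three solution sets are homeomorphic to the image of the interior of $\Delta$, which lies between $q(\Delta')$ and $Z$. This proves (ii). ∎

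The number three cannot be lowered. As in [12], we apply Moore's theorem to triangles.

**Theorem 3.** *Suppose that* (A1)–(A5) *hold. If $W(K,F)$ has dimension at least two, then it contains a 2-cell.*

**Proof.** Write $W=W(K,F)$. We consider two cases.

*Case 1: some $Q(f)$ contains two points.* Let $x$ be their midpoint. By (A2), $f$ is positive on $F(x,K)$. By (A4) and compactness, $Q(f)$ contains a neighbourhood of $x$ in $K$. Since $\dim K\ge2$, this neighbourhood contains a triangle.

*Case 2: every $Q(f)$ is a single point $q(f)$.* Fix $e\in\operatorname{int}C$. The set $\Delta=\{f\in C^*:f(e)=1\}$ is bounded, convex and weak\* compact. By (A4), the surjection $q:\Delta\to W$ has a closed graph, so it is continuous. Its point inverses are convex. Thus $W$ is a locally connected continuum, and each $q([f,f'])$ is an arc or a point.

Suppose that $W$ contains no 2-cell, and let $T\subseteq\Delta$ be a triangle. Decompose the plane of $T$ into the point inverses of $q|_T$ and the points outside $T$. By Lemma 2(iv), $q(T)$ embeds in the plane with connected complement. So $q(T)$ contains no simple closed curve, since it would contain the enclosed disc. It follows that
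$$q([f_1,f_3])\subseteq q([f_1,f_2])\cup q([f_2,f_3])\qquad\text{for all }f_1,f_2,f_3\in\Delta.\tag{2}$$

By compactness and convexity of the point inverses, the diameter of $q([f,f'])$ tends to zero uniformly with $\|q(f)-q(f')\|$. Apply (2) repeatedly along finer and finer chains of points. We find that every continuum in $W$ containing $q(f)$ and $q(f')$ contains $q([f,f'])$. Hence $W$ contains no simple closed curve. It is therefore a dendrite and has dimension at most one, a contradiction. ∎

**Remark 2.** The number of criteria in Theorem 2 is the least possible among problems with $F(x,x)=\{0\}$. For such problems Case 1 cannot occur, so Lemma 3 gives $\dim W(K,F)\le m-1$ when $Y=\mathbb R^m$.

**Remark 3.** The example has no counterpart in optimization with $n+1$ continuous strictly convex objectives on a compact convex set. In that case the objective values, taken modulo $(1,\dots,1)$, embed the Pareto set in $\mathbb R^n$. If the Pareto set has dimension $n$, it therefore contains an $n$-cell.

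## 4. Conclusions

Under the hypotheses of Li and Wang, a weakly efficient solution set of dimension at least two always contains a disc. No finite lower bound on its dimension guarantees a 3-cell, even for single-valued, skew-symmetric, strictly concave–convex problems ordered by the nonnegative orthant. The underlying construction also shows that, for every $n\ge4$, the factor $\mathbb R$ in the theorem of Halverson and Repovš cannot be omitted.

Our feasible set is compact but infinite-dimensional. We do not know whether Theorem 2 remains true with $K$ contained in a Euclidean space.
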